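\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem,mdframed}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\eqd}{\overset{\mathrm d}{=}}
\newcommand{\Kn}{\mathcal K}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}

\title{Layerwise Symmetrisation of Stochastic Neural Networks:\\ A Complete Characterisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic neural network can have an equivariant output distribution even though its layers are not equivariant.
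We determine exactly which architectures allow every such network to be replaced by one with the same wiring and equivariant layers.
To each architecture we attach a finite set of \emph{knots}, read off from its receptive fields.
Let $G$ be a compact group, which may permute the nodes, and let $H$ be a closed subgroup.
We show that $H$-equivariant layers can always be upgraded to $G$-equivariant ones if and only if there is an equivariant map from the knots to $G/H$.
When this map exists, the upgrade applies stochastic symmetrisation separately to certain blocks of outputs.
When it does not, an explicit equivariant Markov kernel cannot even be approximated using equivariant layers, whatever their size.
For message passing on any connected graph, we show that imitating a single round can take a number of rounds proportional to the diameter, and that shared noise removes this cost only if it supplies a random element of $G/H$.
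\end{abstract}

\tableofcontents

\section{Introduction}

A neural network that uses randomness defines a Markov kernel $k : X \to Y$.
When a group $G$ acts on $X$ and $Y$, the natural symmetry requirement is
\begin{equation} \label{eq:equivariance}
k(dy|g \cdot x) = g \cdot k(dy|x) \qquad \text{for all $g \in G$ and $x \in X$,}
\end{equation}
where the right-hand side is a pushforward.
There are two standard ways to enforce this.
The \emph{intrinsic} approach makes every layer equivariant.
\emph{Stochastic symmetrisation} \citep{cornish2024} starts from a network that is equivariant only under a subgroup $H$, draws a random coset in $G/H$, and runs the whole network in that frame of reference.

\paragraph{Equivariant kernels vs.\ equivariant layers}

Does the intrinsic approach lose anything?
To isolate the question, we fix the wiring of a network and allow its hidden spaces and layers to be arbitrary.
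Suppose this wiring can compute some kernel satisfying \eqref{eq:equivariance}.
We ask whether it can compute the same kernel using equivariant layers only.

For deterministic networks the answer is trivially yes, since the hidden nodes can pass their inputs along and leave all the work to the outputs.
For stochastic networks this fails, because noise that is passed along need not have an invariant distribution.
Symmetrisation does not settle the matter either.
Its random coset must be sent to every output, and a convolutional or message-passing network may have no wire that can carry it.

\paragraph{Previous work}

The deterministic question becomes nontrivial once widths and activations are fixed, and has been studied in that form by \citet{elesedy2021}, \citet{agrawal2022} and \citet{bokman2023}.
\citet{shahverdi2026} showed that identifiable equivariant networks are layerwise equivariant.
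The obstruction we study is of a different kind, since no increase in width removes it.

The closest stochastic result that we know of comes from causal inference.
\citet{william2025} considered the triangle network, in which each pair among three outputs shares an independent noise source.
With a linear programming certificate, they showed that a certain permutation-invariant distribution produced by this network cannot be produced by identical sources and identical response functions.
They left open for which symmetries and networks this can happen.
A related line of work compares physical theories with their symmetrised versions inside a fixed causal structure \citep{renou2021,ying2025}.

\paragraph{Main result}

We answer the question for all finite architectures and all compact metrisable groups.
Roughly, call two outputs \emph{peers} if they share some noise and neither has a strictly larger receptive field than the other.
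The connected components of this relation are \emph{blocks}.
A block is a \emph{knot} if no single noisy node reaches all of it.
The group permutes the set $\Kn$ of knots.
Theorem \ref{thm:main} states the following.

\begin{quote}
\emph{Every $G$-equivariant kernel that an architecture computes with $H$-equivariant layers can also be computed with $G$-equivariant layers, if and only if there is an equivariant map $\gamma : \Kn \to G/H$.}
\end{quote}

The same condition governs approximation in total variation.
When $H$ is trivial, it says that $G$ permutes the knots freely.
When $G$ acts only on features and $H \neq G$, it says that there are no knots, so the answer does not depend on the group.
This resolves the question of \citet{william2025} for classical networks whose intermediate nodes are hidden.

\paragraph{Depth and shared randomness}

We also show that the gap can be large.
Example \ref{ex:stride} is a one-layer network on a cycle of $n$ sites, with four input and four output symbols per site, whose kernel is exactly shift-equivariant.
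Every convolutional network of radius $r$ is at total variation distance at least $1 - (5/6)^{\lfloor n/(6r+3) \rfloor}$ from it.
Theorem \ref{thm:depth} treats arbitrary connected graphs and compact groups.
It gives a one-round kernel for which an intrinsic network needs either about a quarter of the diameter in rounds, or shared noise from which an element of $G/H$ can be computed equivariantly.
In this sense the random coset used in stochastic symmetrisation is necessary.

\paragraph{Techniques}

For sufficiency, we factorise the kernel over its blocks by resampling noise from its posterior, and then apply the construction of \citet{cornish2024} to each factor with its own coset.
The factorisation is in the spirit of \citet{tian2002} and of the reductions of latent variables in \citet{evans2016}.
For necessity, we construct a network whose noise sources all hold shares of the same secret coset.
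Its outputs certify that the secrets agree while revealing nothing about them.
The sharing uses the randomisation of group products due to \citet{kilian1988}, and the consistency checks resemble those of multi-prover proofs \citep{benor1988}.
Comparing independent copies of a source is familiar from the inflation technique \citep{wolfe2019}.
Our contribution is to identify the blocks, and to show that the two constructions together account for every architecture.

\paragraph{Outline}

Section \ref{sec:background} defines stochastic networks, and Section \ref{sec:knots} states the characterisation.
Sections \ref{sec:positive} and \ref{sec:negative} give its two directions, and Section \ref{sec:examples} applies it to familiar architectures.
The longer proofs are in the Appendix.

\section{Background on stochastic networks} \label{sec:background}

\subsection{Groups and kernels}

Throughout, $G$ is a compact metrisable group and $H$ is a closed subgroup.
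Spaces are nonempty and standard Borel, and maps and actions are Borel.
``Uniform'' on $G$, $H$ or $G/H$ refers to the invariant probability measure.
We compare kernels using
\[
\Delta(k, k') \coloneqq \sup_{x} \sup_B |k(B|x) - k'(B|x)|.
\]
Given a finite $G$-set $J$, a \emph{$G$-family} is a collection of spaces $(E_j)_{j \in J}$ with an action of $G$ on their disjoint union such that $g \cdot E_j = E_{gj}$.
Then $G$ acts on $\prod_j E_j$ by $(g \cdot e)_{gj} \coloneqq g \cdot e_j$.
This covers groups that transform features, groups that move sites, and groups that do both.

We use three standard facts.
\begin{itemize}
\item Every kernel $k$ has a \emph{sampler}: a map $\psi$ such that $\psi(x, \bm t) \sim k(dy|x)$ when $\bm t$ is uniform on $[0,1]$ \citep[Lemma 3.22]{kallenberg2002}.
\item Every kernel $X \to Y \times U$ can be written as $k(dy|x)\, k'(du|x,y)$ for kernels $k$ and $k'$ \citep[Theorem 1.25]{kallenberg2017}.
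\item The map $G \to G/H$ has a Borel section $\varsigma$ \citep[Theorem 12.17]{kechris1995}.
\end{itemize}
By the last of these, $\kappa(a) \coloneqq a \, \varsigma(a^{-1}H)$ defines a map $\kappa : G \to H$ with $\kappa(ha) = h \kappa(a)$ for all $h \in H$.

\subsection{Architectures and networks}

\begin{definition}
An \emph{architecture} is a finite directed acyclic graph whose nodes are divided into \emph{inputs} $I$, which have no parents, \emph{outputs} $V$, which have no children, and \emph{hidden} nodes.
The outputs, and any chosen subset of the hidden nodes, are called \emph{noisy}.
We assume that $G$ acts on the graph, possibly trivially, preserving these types.
\end{definition}

\begin{definition}
Fix $G$-families $(X_i)_{i \in I}$ and $(Y_v)_{v \in V}$, with products $X$ and $Y$.
A \emph{network} assigns a space to each hidden node.
To each non-input node $n$ it assigns a kernel $k_n$ from the product of its parents' spaces to its own space, which is deterministic unless $n$ is noisy.
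Sampling the nodes in order gives a kernel $k : X \to Y$, which the network \emph{computes}.
The network is \emph{$H$-intrinsic} if its hidden spaces can be made into an $H$-family so that
\[
k_{hn}(\,\cdot\,|h \cdot e) = h \cdot k_n(\,\cdot\,|e) \qquad \text{for all $h \in H$, all $n$, and all parent values $e$.}
\]
\end{definition}

If $H$ fixes every node, an $H$-intrinsic network is a string diagram in the Markov category of $H$-equivariant kernels \citep{fritz2020,cornish2024}.
If $H$ moves the nodes, the definition also imposes weight sharing.
If $H$ is trivial, it imposes nothing.

\subsection{Presentations}

The \emph{reach} $R(n) \subseteq V$ of a node is the set of outputs to which it has a directed path, possibly of length zero.
A \emph{source} is a set of outputs that is maximal under inclusion among the reaches of noisy nodes.
We write $S$ for the set of sources, and call a set of outputs \emph{covered} if it is contained in a source.

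\begin{definition}
An \emph{$H$-presentation} of $k : X \to Y$ consists of:
\begin{itemize}
\item a finite $H$-set $J$, and covered sets $R_j \subseteq V$ with $R_{hj} = hR_j$;
\item an $H$-family $(U_j)_{j \in J}$, with probability measures $\mu_j$ such that $h \cdot \mu_j = \mu_{hj}$;
\item an $H$-equivariant map $f : X \times \prod_j U_j \to Y$, where $f_v$ depends only on the $x_i$ with $v \in R(i)$ and the $u_j$ with $v \in R_j$.
\end{itemize}
We require that $f(x, \bm u) \sim k(dy|x)$ when $\bm u \sim \mu \coloneqq \bigotimes_j \mu_j$.
\end{definition}

\begin{lemma} \label{lem:presentations}
The following hold for every closed subgroup $H$, including $H = G$.
\begin{enumerate}[label=(\roman*)]
\item A kernel computed by an $H$-intrinsic network has an $H$-presentation indexed by the noisy nodes, with $R_n = R(n)$.
\item A kernel with an $H$-presentation also has one indexed by $S$, with $R_s = s$, if we require equivariance of $f$ only for $u$ in an invariant set of full measure.
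\item A kernel with an $H$-presentation is computed by an $H$-intrinsic network.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:presentations}.
\end{proof}

\section{Blocks and knots} \label{sec:knots}

\subsection{Definitions}

We refer to the elements of $Z \coloneqq I \sqcup S$ as \emph{variables}.
The \emph{receptive field} of an output $v$ is
\[
N(v) \coloneqq \{i \in I : v \in R(i)\} \sqcup \{s \in S : v \in s\}.
\]
Every field contains a source, since outputs are noisy.
We write $v < w$ if $N(v) \subsetneq N(w)$.

\begin{definition}
Two distinct outputs are \emph{adjacent} if some source contains both.
Adjacent outputs $v$ and $w$ are \emph{peers} if neither $v < w$ nor $w < v$.
A \emph{block} is a connected component of the graph of peers on $V$.
A \emph{knot} is a block that is not covered.
We denote the $G$-set of knots by $\Kn$.
\end{definition}

The knots can be found in time polynomial in the size of the architecture.

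The \emph{height} of a block $P$ is $\max_{v \in P} |N(v)|$, and $L_\ell$ denotes the union of the blocks of height less than $\ell$.
By a \emph{component} of $L_\ell$ we mean a connected component of the adjacency graph restricted to $L_\ell$.

\begin{lemma} \label{lem:blocks}
\begin{enumerate}[label=(\roman*)]
\item Suppose $v < w$ lie in different blocks. Then $v' < w$ for every $v'$ in the block of $v$. In particular, the block of $v$ has smaller height than the block of $w$.
\item Suppose $w \notin L_\ell$ is adjacent to a member of a component $C$ of $L_\ell$. Then $v < w$ for every $v \in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $v'$ be a peer of $v$.
A source containing $v$ and $v'$ also contains $w$, so $v'$ is adjacent to $w$.
These lie in different blocks, so $v' < w$ or $w < v'$.
The latter would give $v < v'$, which is impossible for peers.
The claim follows by induction along paths in the block.

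For (ii), let $v \in C$ be adjacent to $w$.
These lie in different blocks, and (i) rules out $w < v$, so $v < w$.
Every member of $C$ adjacent to $v$ is then adjacent to $w$, and we again conclude by induction.
\end{proof}

By (i), outputs in distinct blocks of equal height are never adjacent.

\subsection{The characterisation}

\begin{theorem} \label{thm:main}
For every architecture, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For all $G$-families of input and output spaces, every $G$-equivariant kernel computed by an $H$-intrinsic network is computed by a $G$-intrinsic network.
\item Every such kernel is a limit, with respect to $\Delta$, of kernels computed by $G$-intrinsic networks.
\item There is a $G$-equivariant map $\gamma : \Kn \to G/H$.
\end{enumerate}
If (c) fails, there is a counterexample to (b) with finite input spaces, whose output spaces are also finite when $G$ is.
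\end{theorem}

\begin{proof}
Clearly (a) implies (b).
Theorem \ref{thm:positive} below shows that (c) implies (a).
Proposition \ref{prop:hiding} and Theorem \ref{thm:negative} show that (b) implies (c), and provide the counterexample.
\end{proof}

Condition (c) says that the stabiliser of each knot is conjugate to a subgroup of $H$.

\begin{remark}
Hidden spaces and layers are unrestricted here.
The negative direction therefore holds for all widths, representations and nonlinearities.
The positive direction concerns expressiveness only, and makes no claim about the size or continuity of the new layers.
We do not treat noncompact groups, or models in which an output is itself the parent of another node.
\end{remark}

\section{Blockwise symmetrisation} \label{sec:positive}

\subsection{Motivating idea}

Suppose an output $w$ sees every variable that a set of outputs $C$ sees.
Then $w$ can compute $y_C$ for itself.
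It has no further need of the noise that actually produced $y_C$, since a fresh sample from the posterior of that noise serves equally well.
After this replacement, $w$ interacts with $C$ only through the value $y_C$, and so the two may work in unrelated frames of reference.
Lemma \ref{lem:blocks} shows that all interaction between blocks is of this kind.

\subsection{Decoupling the blocks}

For a finite $G$-set $J$, we equip $\Omega \coloneqq (G \times [0,1])^J$ with the uniform distribution.
This is invariant under the action that moves the entry $(a,t)$ at $j$ to the entry $(ga,t)$ at $gj$.

\begin{proposition} \label{prop:decoupling}
Let $k$ be computed by an $H$-intrinsic network.
Then there are a finite $G$-set $J$, nonempty covered sets $A_j$, each lying in one block and satisfying $A_{gj} = gA_j$, and an $H$-equivariant map $\phi : X \times Y \times \Omega \to Y$ with the following properties.
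\begin{enumerate}[label=(\roman*)]
\item If $v$ lies in a block of height $\ell$, then $\phi_v(x,y,\omega)$ depends only on the $x_i$ with $i \in N(v)$, the $y_{v'}$ with $v' \in L_\ell$ and $v' < v$, and the $\omega_j$ with $v \in A_j$.
\item Let $x \in X$, and let $\bm Y \sim k(dy|x)$ and $\bm\omega \in \Omega$ be independent.
Given $\bm Y_{L_\ell}$, the variables $\bm Y_P$ for the blocks $P$ of height $\ell$ are independent.
For each such block,
\[
(\bm Y_{L_\ell}, \phi_P(x, \bm Y, \bm\omega)) \eqd (\bm Y_{L_\ell}, \bm Y_P).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:decoupling}.
\end{proof}

Following \citet{cornish2024}, we transport $\phi$ to an arbitrary coset $c = gH$ by setting
\begin{equation} \label{eq:transpose}
\phi^c(x,y,\omega) \coloneqq g \cdot \phi(g^{-1} \cdot x, g^{-1} \cdot y, g^{-1} \cdot \omega).
\end{equation}
Since $\phi$ is $H$-equivariant, this does not depend on the representative $g$.
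It is Borel, as we may take $g = \varsigma(c)$, and it is $G$-equivariant as a function of $(c,x,y,\omega)$.

\subsection{End-to-end procedure}

Suppose $\gamma : \Kn \to G/H$ is equivariant.
Given an $H$-intrinsic network and an input $x$, we sample as follows.

\begin{mdframed}
\begin{enumerate}
\item Obtain $\phi$ from Proposition \ref{prop:decoupling}, and draw $\bm\omega$ uniformly from $\Omega$.
\item For each covered block $P$, draw an independent uniform coset $\bm c_P \in G/H$.
\item For each knot $P$, set $\bm c_P \coloneqq \gamma(P)$.
\item In order of increasing height, set $\bm y_P \coloneqq \phi_P^{\bm c_P}(x, \bm y, \bm\omega)$. Return $\bm y$.
\end{enumerate}
\end{mdframed}

\begin{theorem} \label{thm:positive}
The kernel sampled by this procedure is computed by a $G$-intrinsic network with the original architecture.
If the original kernel $k$ is $G$-equivariant, then the procedure samples from $k$.
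\end{theorem}

\begin{proof}
The pattern of dependence in Proposition \ref{prop:decoupling}(i) is $G$-invariant, so every $\phi^c$ obeys it too.
Hence Step 4 is well defined.
By induction on height, $\bm y$ is a $G$-equivariant function of $x$, $\bm\omega$, and the cosets drawn in Step 2.
Here we use the equivariance of $\gamma$.

For $A \subseteq V$, let $A^{\uparrow}$ consist of $A$ and all $w$ such that $v < w$ for some $v \in A$.
A source that contains $A$ also contains $A^{\uparrow}$.
By induction again, $\bm y_v$ depends only on the inputs in $N(v)$, the $\bm\omega_j$ with $v \in A_j^{\uparrow}$, and the $\bm c_P$ for covered blocks $P$ with $v \in P^{\uparrow}$.
We therefore have a $G$-presentation, and Lemma \ref{lem:presentations}(iii) gives the first claim.

Now let $k$ be $G$-equivariant, and let $\bm Y \sim k(dy|x)$ and $c = gH$.
Then $g^{-1} \cdot \bm Y \sim k(dy|g^{-1} \cdot x)$ and $g^{-1} \cdot \bm\omega \eqd \bm\omega$.
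For a block $P$ of height $\ell$, apply Proposition \ref{prop:decoupling}(ii) to the input $g^{-1} \cdot x$ and the block $g^{-1}P$, and then act by $g$.
This gives
\[
(\bm Y_{L_\ell}, \phi^c_P(x, \bm Y, \bm\omega)) \eqd (\bm Y_{L_\ell}, \bm Y_P) \qquad \text{for every $c \in G/H$.}
\]
Condition on all the cosets, and suppose inductively that $\bm y_{L_\ell} \eqd \bm Y_{L_\ell}$.
The blocks of height $\ell$ use disjoint sets of coordinates of $\bm\omega$, none of which has been used before.
Given $\bm y_{L_\ell}$ they are therefore independent, and each has the correct conditional distribution.
The $\bm Y_P$ are conditionally independent as well, so $\bm y_{L_{\ell+1}} \eqd \bm Y_{L_{\ell+1}}$.
\end{proof}

\begin{remark} \label{rem:repair}
The second claim holds for any values of the cosets.
When $\gamma$ does not exist, it therefore suffices to add one noisy node that sends a uniform element of $G/H$ to all outputs, and to use this element in Step 3.
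\end{remark}

\section{Hidden cosets} \label{sec:negative}

\subsection{Motivating example}

\begin{example} \label{ex:stride}
Let $n$ be even, and let $G = \Z_n$ act on $n$ sites by shifts.
Site $j$ draws $\bm\lambda_j \in \F_2^3$ uniformly, subject to its coordinates summing to $j \bmod 2$.
It receives an input $x_j \in \{\ast,1,2,3\}$ and outputs the two bits
\[
\bm y_j \coloneqq
\begin{cases}
(\bm\lambda_{j-1}(i), \bm\lambda_j(i)) & \text{if $x_j = i \in \{1,2,3\}$,} \\
\text{the first two coordinates of } \bm\lambda_{j-1} + \bm\lambda_j & \text{if $x_j = \ast$.}
\end{cases}
\]
This network has period two, but its kernel $k$ is equivariant under all shifts.
To see this, note that the sites with $x_j \neq \ast$ cut the variables $\bm\lambda_j$ into arcs, and that the two ends of an arc read at most two of the three coordinates.
On each arc, flip an unread coordinate of every $\bm\lambda_j$.
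This reverses all the parities and changes no output.
\end{example}

\begin{proposition} \label{prop:stride}
Let $k'$ be a convolutional kernel of radius $r$, meaning that each output is the same function of the inputs and i.i.d.\ noise within distance $r$ of its site.
Then
\[
\Delta(k,k') \geq 1 - (5/6)^{\lfloor n/(6r+3) \rfloor}.
\]
\end{proposition}

\begin{proof}
We may assume $n \geq 6r+3$.
Extend each output $y_j$ to a vector $\bar y_j \in \F_2^3$ whose coordinates sum to $1$.
Take sites with $b - a \in \{4r+1, 4r+2\}$.
Set $x_a = x_b = i$, and set the other inputs in the window $[a-r,b+r]$ to $\ast$.
Under $k$, the following sum telescopes to zero:
\[
\epsilon_i \coloneqq y_a(2) + \sum_{a<j<b} \bar y_j(i) + y_b(1).
\]
Now run $k'$ for $i = 1,2,3$ with the same noise.
The outputs strictly between $a+r$ and $b-r$ do not depend on $i$, so
\[
\epsilon_1 + \epsilon_2 + \epsilon_3 = \bm\alpha + (b-a-2r-1) + \bm\beta \qquad \text{in $\F_2$},
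\]
where $\bm\alpha$ collects the terms from $[a,a+r]$ and $\bm\beta$ collects those from $[b-r,b]$.
These two bits use disjoint noise, and their distributions do not depend on $a$ or $b$.
For one of the two values of $b-a$, the right-hand side thus equals $1$ with probability at least $1/2$.
For some $i$ we then have $\epsilon_i = 1$ with probability at least $1/6$.
Repeating this input in $\lfloor n/(6r+3) \rfloor$ disjoint windows gives independent trials.
\end{proof}

\subsection{General construction} \label{sec:construction}

In Example \ref{ex:stride}, each noise variable holds shares of a secret parity.
We now do the same for a secret coset $c \in G/H$ and an arbitrary architecture.
Let $m \coloneqq |Z|$.
Each source $s$ draws independent uniform elements $p_s(1), \dots, p_s(m)$ of $G$.
With the conventions $p_s(0) \coloneqq e$ and $p_s(m+1) \coloneqq c$, we define \emph{shares} and \emph{transitions} by
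\[
d_s(i) \coloneqq p_s(i)^{-1} p_s(i+1), \qquad \tau_{ss'}(i) \coloneqq p_s(i)^{-1} p_{s'}(i), \qquad 0 \leq i \leq m.
\]
We call $i$ the \emph{level}.
The share at level $m$ lies in $G/H$, the others lie in $G$, and $d_s(0) \cdots d_s(m) = c$.
For $d = d_s$, $d' = d_{s'}$ and $\tau = \tau_{ss'}$, we have $\tau(0) = e$ and
\begin{equation} \label{eq:flat}
\tau(i)\, d'(i) = d(i)\, \tau(i+1) \quad \text{for $i < m$}, \qquad\qquad \tau(m)\, d'(m) = d(m).
\end{equation}
Conversely, any three sequences that satisfy these relations also satisfy
\begin{equation} \label{eq:telescope}
d'(0) \cdots d'(m) = d(0) \cdots d(m),
\end{equation}
as one sees by moving $\tau$ through the product from left to right.

Each variable $z \in Z$ also carries a \emph{label} $\xi_z \in \{0,\dots,m\}$.
The label of an input is its value, and the labels of the sources are independent and uniform.
Output $v$ reports the following, for all sources $s, s' \in N(v)$ and all variables $z \in N(v)$:
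\[
\text{the label } \xi_s, \qquad \text{the whole sequence } \tau_{ss'}, \qquad \text{the share } d_s(\xi_z) \text{, tagged with its level.}
\]
The group acts on inputs and reports by permuting their indices.
In addition, it multiplies shares of level $0$ on the left.

\begin{proposition} \label{prop:hiding}
The resulting kernel $k_\star$ does not depend on $c$.
It is $G$-equivariant, and is computed by an $H$-intrinsic network.
\end{proposition}

\begin{proof}
Condition on the labels.
There are $m$ labels and $m+1$ levels, so some level $i$ is not a label.
Replace $c$ by $gc$, and replace $p_s(j)$ by $g\, p_s(j)$ for all $s$ and all $i < j \leq m$.
This preserves the distribution of $p$.
It changes no transition, and no share except those at level $i$, which are not reported.
Hence the kernel does not depend on $c$.

The reports form a $G$-equivariant function of $(c,\xi,p)$, where $G$ permutes indices and multiplies $c$ and $p_s(1),\dots,p_s(m)$ on the left.
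Together with the first claim, this shows that $k_\star$ is $G$-equivariant.
Taking $c = eH$ gives an $H$-presentation, and Lemma \ref{lem:presentations}(iii) applies.
\end{proof}

No single run reveals the secret.
However, by rerunning a network on different labels with the same noise, we can recover a secret from any one output of a knot.
All outputs of the knot give the same answer, and no source reaches them all, so this answer cannot be random.
This leads to the following.

\begin{theorem} \label{thm:negative}
Suppose a $G$-intrinsic network computes a kernel $k$ with
\[
\Delta(k, k_\star) < \tfrac14 (m+1)^{-2m-3}.
\]
Then there is a $G$-equivariant map $\Kn \to G/H$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:negative}.
\end{proof}

\subsection{Depth and shared randomness}

Let $\Gamma$ be a finite connected graph of diameter $D$, on which $G$ acts by automorphisms, possibly trivially.
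The \emph{$r$-round architecture} has noisy nodes $(a,0),\dots,(a,r)$ for each vertex $a$.
Each $(a,0)$ has its own input, each $(a,r)$ is an output, and $(a,j)$ is a parent of $(b,j+1)$ whenever $\dist(a,b) \leq 1$.
A network with \emph{shared noise} $(W,\eta)$ has one further input, which lies in a $G$-space $W$, is passed to every noisy node, and is drawn from the invariant distribution $\eta$.

\begin{theorem} \label{thm:depth}
There is a $G$-equivariant kernel, computed by an $H$-intrinsic network in one round, with the following property.
Suppose $4r+3 \leq D$, and the kernel is computed by a $G$-intrinsic network with $r$ rounds and shared noise $(W,\eta)$.
Then there are an invariant set $W_0 \subseteq W$ of full measure and a $G$-equivariant map $\gamma : W_0 \to G/H$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:depth}.
\end{proof}

Let $H \neq G$.
Taking $W$ to be a point shows that, without shared noise, more than $(D-3)/4$ rounds are needed.
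This has the correct order, since the $D$-round architecture has no knots.
Shared noise on which $G$ acts trivially does not improve the bound, however much of it there is.
On the other hand, a uniform element of $G/H$ brings the cost back to one round by Remark \ref{rem:repair}.

\section{Examples} \label{sec:examples}

\begin{example}
If some noisy node reaches every output, as in a decoder with a global latent variable, then every block is covered.
The same is true if only the outputs are noisy.
In both cases intrinsic networks lose nothing, for every $G$ and $H$.
\end{example}

\begin{example}
Arrange $n$ outputs in a line, with one noisy parent for each consecutive pair.
Let $G$ fix every node, as $\mathrm{SO}(3)$ does when it rotates features, and let $H \neq G$.
Without inputs, and for $n \geq 3$, the $n-2$ interior outputs form one block and each end is a block by itself.
Intrinsic networks therefore lose nothing if and only if $n \leq 4$.
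If each output also has a private input, then all $n$ outputs form one block, and the condition becomes $n \leq 2$.
\end{example}

\begin{example}
The triangle network is a single knot, which every group action fixes.
For every nontrivial $G$, it therefore produces an invariant distribution that has no symmetric explanation.
For the rotation action of $\Z_3$, this is the phenomenon found by \citet{william2025}.
Their example has the further properties that its outputs are binary and that it excludes nonclassical sources too.
\end{example}

\begin{example}
Suppose $G$ is transitive on the outputs, as for a convolutional network on a torus, and that the adjacency graph is connected.
All receptive fields have the same size, so $V$ is a single block.
If one noisy node reaches all of $V$, then weight sharing loses nothing.
Otherwise, for \emph{every} proper closed subgroup $H$, sharing weights only along $H$ produces exactly $G$-equivariant kernels that full weight sharing cannot approximate.
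\end{example}

\begin{example}
Let the symmetric group $\mathrm S_3$ permute three disjoint copies of the triangle network.
There are three knots, each with a stabiliser of order two.
Here $H$-intrinsic networks can always be upgraded if $H$ has order two, but not if it has order three.
\end{example}

\appendix

\section{Proofs: Background on stochastic networks}

\subsection{Proof of Lemma \ref{lem:presentations}} \label{app:presentations}

\begin{proof}
For (i), choose a sampler $\psi_n$ for the kernel at each noisy node $n$.
Let $U_n \coloneqq H \times [0,1]$ with the uniform distribution, where $h$ sends $(a,t) \in U_n$ to $(ha,t) \in U_{hn}$.
Define
\[
\tilde\psi_n(e,(a,t)) \coloneqq a \cdot \psi_{a^{-1}n}(a^{-1} \cdot e, t).
\]
For each fixed $a$ this samples from $k_n(\,\cdot\,|e)$, because the network is $H$-intrinsic.
It also satisfies $\tilde\psi_{hn}(h \cdot e, h \cdot u_n) = h \cdot \tilde\psi_n(e,u_n)$.
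The remaining nodes are already given by maps with the corresponding equivariance.
Composing all these maps along the graph gives $f$.

For (ii), we show more generally how to change the index set of a presentation.
Let $J'$ be a finite $H$-set with an equivariant assignment of covered sets $R_{j'}$, such that each $R_j$ lies in some $R_{j'}$.
Whenever $R_j \subseteq R_{j'}$, include in $u_{j'}$ an independent copy of $u_j$ and an independent uniform priority in $[0,1]$.
In place of $u_j$, use the copy of highest priority, breaking ties in a fixed way.
Every output in $R_j$ sees all these copies.
The new map has the same distribution as $f$, and is equivariant on the set where there are no ties.
This set is invariant and has full measure.
Taking $J' = S$ gives (ii).

For (iii), take $J'$ to be the set of noisy nodes instead, and call the resulting map $f$.
Let each hidden node return the tuple of its parents' values, together with its own $u_n$ if it is noisy.
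These kernels are equivariant.
Let output $v$ draw $u_v$, read the values of its ancestors along some fixed choice of paths, and return $f_v$.
Call this kernel $k_v$, and replace it by
\[
\int_H a \cdot k_{a^{-1}v}(\,\cdot\,|a^{-1} \cdot e)\, da.
\]
The network is now $H$-intrinsic.
When it is run, $v$ returns $a \cdot f_{a^{-1}v}(a^{-1} \cdot x, a^{-1} \cdot u)$ for a random $a$, and this equals $f_v(x,u)$ almost surely.
\end{proof}

\section{Proofs: Blockwise symmetrisation}

\subsection{Proof of Proposition \ref{prop:decoupling}} \label{app:decoupling}

\begin{proof}
Take a presentation $f$ indexed by the noisy nodes, and write $\bm Y = f(x,\bm u)$.
Fix a height $\ell$.
For a component $C$ of $L_\ell$, let $M(C)$ be the set of noisy nodes that reach some member of $C$.
Any two outputs reached by the same noisy node are adjacent, so the sets $M(C)$ are disjoint.
We divide the noisy nodes into \emph{groups}: the sets $M(C)$, and the singletons $\{n\}$ where $n$ reaches no member of $L_\ell$.

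Each $\bm Y_C$ is a function of $\bm u_{M(C)}$ and of the inputs in the fields of $C$.
Given $\bm Y_{L_\ell}$, the noise variables of different groups are therefore independent.
The conditional distribution of $\bm u_{M(C)}$ is its conditional distribution given $\bm Y_C$ alone, and each remaining $\bm u_n$ keeps its distribution $\mu_n$.

To a block $P$ of height $\ell$ we attach two kinds of index.
\begin{itemize}
\item For each component $C$ of $L_\ell$ adjacent to $P$, there is an index $j = (P,C)$. Its group is $M(C)$, and $A_j$ is the set of members of $P$ adjacent to $C$.
\item For each noisy node $n$ that reaches $P$ but not $L_\ell$, there is an index $j = (P,n)$. Its group is $\{n\}$, and $A_j \coloneqq R(n) \cap P$.
\end{itemize}
Let $J$ be the set of these indices over all blocks.
It is defined by the architecture alone, so it is a $G$-set and $A_{gj} = gA_j$.

By Lemma \ref{lem:blocks}(ii), any source meeting $C$ contains all outputs outside $L_\ell$ that are adjacent to $C$.
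This has two consequences.
First, each $A_j$ is covered.
Second, distinct blocks of height $\ell$ have no group in common, since they would otherwise contain adjacent outputs.
Moreover, every noisy node that reaches $v \in P$ lies in the group of some index $j$ with $v \in A_j$.
Thus $\bm Y_P$ is a function of $x$ and the noise in the groups of $P$, which proves the conditional independence in (ii).

For $j = (P,C)$, let $\rho_j(x,y,t)$ be a sampler for the conditional distribution of $\bm u_{M(C)}$ given $\bm Y_C = y_C$.
We choose it to depend only on $t$, $y_C$, and the inputs in the fields of $C$.
For $j = (P,n)$, let $\rho_j$ be a sampler for $\mu_n$ that depends only on $t$.
For $\omega_j = (a,t)$, put
\[
\tilde\rho_j(x,y,\omega_j) \coloneqq b \cdot \rho_{b^{-1}j}(b^{-1} \cdot x, b^{-1} \cdot y, t), \qquad \text{where } b \coloneqq \kappa(a) \in H.
\]
Since $f$ is $H$-equivariant and $\mu$ is $H$-invariant, for each fixed $b$ this samples a version of the same conditional distribution as $\rho_j$.
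The same then holds when $b$ is random.
It also depends on the same coordinates of $x$ and $y$ as $\rho_j$ is allowed to.
From $\kappa(ha) = h\kappa(a)$ we obtain
\[
\tilde\rho_{hj}(h \cdot x, h \cdot y, (ha,t)) = h \cdot \tilde\rho_j(x,y,(a,t)) \qquad \text{for all $h \in H$.}
\]

Now define $\phi_P(x,y,\omega)$ by evaluating $f_P$ at $x$, with $\tilde\rho_j(x,y,\omega_j)$ as the noise for the group of each index $j$ attached to $P$.
Then $\phi$ is $H$-equivariant.
Given $\bm Y_{L_\ell}$, the noise it supplies to $f_P$ has the same distribution as the original noise, which completes the proof of (ii).
For (i), the map $\phi_v$ uses only indices $j$ with $v \in A_j$.
If $j = (P,C)$ is such an index, then $v' < v$ for all $v' \in C$ by Lemma \ref{lem:blocks}(ii), and in particular the inputs in the fields of $C$ lie in $N(v)$.
\end{proof}

\section{Proofs: Hidden cosets}

\subsection{Proof of Theorem \ref{thm:negative}} \label{app:negative}

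For a labelling $\xi \in \{0,\dots,m\}^Z$, let $Y^\xi \subseteq Y$ be the set of all outputs that the construction of Section \ref{sec:construction} can produce with labels $\xi$, as $p$ and $c$ vary.
These sets are compact, and $g \cdot Y^\xi = Y^{g \cdot \xi}$.

A \emph{strategy} is a map $\sigma : \{0,\dots,m\}^Z \to Y$ such that $\sigma_v(\xi)$ depends only on the labels in $N(v)$.
It is \emph{perfect} if $\sigma(\xi) \in Y^\xi$ for every $\xi$.
The group acts on strategies by $(g \cdot \sigma)(\xi) \coloneqq g \cdot \sigma(g^{-1} \cdot \xi)$, and this action preserves perfection.

\subsubsection{Recovering the secret}

\begin{lemma} \label{lem:extraction}
For each knot $P$ there is a Borel map $\theta_P$ from perfect strategies to $G/H$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\theta_{gP}(g \cdot \sigma) = g \cdot \theta_P(\sigma)$ for all $g \in G$.
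\item If $\sigma_v = \sigma'_v$ for some $v \in P$, then $\theta_P(\sigma) = \theta_P(\sigma')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call two peers \emph{strict} if their fields differ, in which case neither field contains the other.
We first check that $P$ is connected under this relation, and that each of its members has a strict peer.
The fields in $P$ are not all equal, since $P$ is not covered.
As $P$ is connected, each class of outputs in $P$ with a common field therefore has a peer outside the class.
This is a strict peer of every member of the class, and both claims follow.

Let $\xi^{v,i}$ be the labelling that equals $0$ on $N(v)$ and $i$ elsewhere.
Suppose $v, w \in P$ are strict peers, and $s$ is a source containing both.
Since $N(w) \not\subseteq N(v)$, the report $\sigma_w(\xi^{v,i})$ includes a share of $s$ at level $i$.
If it includes several, they agree by perfection.
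Call this share $T_{v,w,s}(i)$, and set
\[
\theta_{v,w,s} \coloneqq T_{v,w,s}(0) \cdots T_{v,w,s}(m) \in G/H.
\]
This is determined by $\sigma_w$.
We make two observations.

First, consider the labelling that equals $0$ on $N(v) \cap N(w)$ and $i$ elsewhere.
It agrees with $\xi^{v,i}$ on $N(w)$, and with $\xi^{w,i}$ on $N(v)$.
By perfection, $v$ and $w$ report the same share of $s$ at level $i$ on this labelling.
Hence $T_{v,w,s} = T_{w,v,s}$, and so $\theta_{v,w,s} = \theta_{w,v,s}$.

Second, let $w'$ be any strict peer of $v$, and $s'$ any source containing $v$ and $w'$.
The report $\sigma_v(\xi^{v,i})$ does not depend on $i$.
Let $\tau$ be the sequence that it gives for $\tau_{ss'}$.
Perfection at $\xi^{v,i}$ gives the relation \eqref{eq:flat} at level $i$, with $d = T_{v,w,s}$ and $d' = T_{v,w',s'}$.
The same $\tau$ serves at every level, so \eqref{eq:telescope} gives $\theta_{v,w,s} = \theta_{v,w',s'}$.

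By connectedness, all the $\theta_{v,w,s}$ with $v,w \in P$ are equal.
Let $\theta_P(\sigma)$ be their common value.
Property (ii) holds because every member of $P$ has a strict peer.
For (i), the sequence $T_{gv,gw,gs}$ obtained from $g \cdot \sigma$ is the sequence $T_{v,w,s}$ obtained from $\sigma$, with its entry at level $0$ multiplied on the left by $g$.
\end{proof}

\subsubsection{From networks to strategies}

A strategy treats the labels of sources as inputs, whereas a network chooses them itself.
The next lemma bridges this difference.
Write $q \coloneqq m+1$ and $\varepsilon \coloneqq \Delta(k,k_\star) < \frac14 q^{-2m-3}$.

\begin{lemma} \label{lem:strategies}
Under the hypothesis of Theorem \ref{thm:negative}, there are independent random variables $(\bm B_s)_{s \in S}$ and a random strategy $\sigma(\bm B)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\sigma_v(\bm B)$ depends only on the $\bm B_s$ with $v \in s$.
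\item The distribution of $\sigma(\bm B)$ is $G$-invariant.
\item $\sigma(\bm B)$ fails to be perfect with probability less than $1/(2q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a $G$-presentation $f$ of $k$ indexed by $S$, as in Lemma \ref{lem:presentations}(ii).
For $x \in X$ and $\xi_S \in \{0,\dots,m\}^S$, the sets $Y^{(x,\xi_S)}$ are disjoint as $\xi_S$ varies, and each has probability $q^{-|S|}$ under $k_\star(dy|x)$.
Hence $f(x,\bm u)$ lies in one of them except with probability at most $\varepsilon$.
When it does, all outputs in a source $s$ report the same label for $s$.

Let $I(s)$ be the set of inputs whose reach contains $s$.
Given $x$ and $\bm u$, we define a \emph{guess} $\hat{\bm\xi}_s$ for the label of $s$.
Set all inputs outside $I(s)$ to $0$, resample the noise of all sources other than $s$, evaluate $f$, and take the label for $s$ reported by a uniformly chosen member of $s$.
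Use fresh randomness for each $s$.
Then the pairs $(\bm u_s, \hat{\bm\xi}_s)$ are independent, and the distribution of each depends on $x$ only through $x_{I(s)}$.

To see that the guess is usually right, make these changes one variable at a time.
This passes through at most $m$ configurations, starting with $(x,\bm u)$, and in each the noise has distribution $\mu$.
Every variable that we change misses some output in $s$.
For inputs this is the definition of $I(s)$, and for sources it follows from maximality of $s$.
The report of that output is unaffected by the change.
Except with probability $m\varepsilon$, all the configurations therefore give the same label for $s$.
Summing over $s$ yields
\begin{equation} \label{eq:guess}
\Pr\big[f(x,\bm u) \notin Y^{(x,\hat{\bm\xi})}\big] \leq m^2 \varepsilon.
\end{equation}
It follows that every $\xi_S$ satisfies
\begin{equation} \label{eq:mass}
\Pr[\hat{\bm\xi} = \xi_S] \geq q^{-|S|} - \varepsilon - m^2\varepsilon \geq \tfrac12 q^{-m}.
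\end{equation}

Now let $\bm B_s$ be a table with one independent entry $\bm B_s(i, x_{I(s)})$ for each label $i$ and each value of $x_{I(s)}$.
This entry is drawn from the conditional distribution of $\bm u_s$ given $\hat{\bm\xi}_s = i$, which is well defined by \eqref{eq:mass}.
Define
\[
\sigma(\bm B)(\xi) \coloneqq f\big(\xi_I, (\bm B_s(\xi_s, \xi_{I(s)}))_{s \in S}\big).
\]
This is a strategy, because $I(s) \subseteq N(v)$ whenever $v \in s$, and (i) is clear.

For (ii), note that $G$ preserves $\mu$, the label $0$, and the uniform choice of a member of a source.
Moreover, we evaluate $f$ only at noise whose distribution is absolutely continuous with respect to $\mu$, where $f$ is almost surely equivariant.
So $g$ carries the distribution of $\bm B_s(i,x_{I(s)})$ to that of $\bm B_{gs}(i,(g \cdot x)_{I(gs)})$, and (ii) follows.

For (iii), fix $\xi = (x,\xi_S)$.
By independence across sources, the noise used in $\sigma(\bm B)(\xi)$ is distributed as $\bm u$ given $\hat{\bm\xi} = \xi_S$.
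By \eqref{eq:guess} and \eqref{eq:mass}, we have $\sigma(\bm B)(\xi) \notin Y^\xi$ with probability at most $2q^{m+2}\varepsilon$.
There are $q^m$ labellings, so the total probability is at most $2q^{2m+2}\varepsilon < 1/(2q)$.
\end{proof}

\subsubsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm:negative}]
Let $\bm B'$ be an independent copy of $\bm B$, and pass from $\bm B$ to $\bm B'$ one source at a time.
This gives $|S|+1 \leq q$ strategies, each distributed as $\sigma(\bm B)$.
With probability greater than $1/2$, all of them are perfect.

Let $P$ be a knot.
For each source $s$ there is some $v \in P \setminus s$, and replacing $\bm B_s$ does not change $\sigma_v$.
On the event above, Lemma \ref{lem:extraction}(ii) therefore gives $\theta_P(\sigma(\bm B)) = \theta_P(\sigma(\bm B'))$.
Let $\pi_P(c)$ be the probability that $\sigma(\bm B)$ is perfect and $\theta_P(\sigma(\bm B)) = c$.
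By independence of $\bm B$ and $\bm B'$,
\[
\tfrac12 < \sum_{c} \pi_P(c)^2 \leq \max_c \pi_P(c).
\]
Hence there is a unique $\gamma(P) \in G/H$ with $\pi_P(\gamma(P)) > 1/2$.
Lemmas \ref{lem:extraction}(i) and \ref{lem:strategies}(ii) give $\pi_{gP}(gc) = \pi_P(c)$, and so $\gamma(gP) = g \cdot \gamma(P)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:depth}} \label{app:depth}

\begin{proof}
Let $m$ now be the number of vertices of $\Gamma$.
Give each vertex $a$ its own sequence $p_a$, and define shares and transitions as in Section \ref{sec:construction}.
Vertex $a$ receives an input $x_a \in \{\ast,0,\dots,m\}$.
It reports $\tau_{ab}$ for each neighbour $b$, and also $d_a(x_a)$ if $x_a \neq \ast$.
At most $m$ levels are reported.
The proof of Proposition \ref{prop:hiding} thus shows that this kernel is $G$-equivariant and is computed by an $H$-intrinsic network in one round.

Consider a deterministic map $\sigma : X \to Y$ in which each output depends only on the inputs within distance $r$.
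Call $\sigma$ perfect if every $\sigma(x)$ is a possible output of this construction on input $x$, for some $p$ and $c$.
Assume that it is.
If $x_a = i$, then \eqref{eq:flat} determines the share at level $i$ of every vertex $b$.
This share can be computed from the reports along any path from $a$ to $b$, not including $b$ itself unless $b=a$, and by perfection it does not depend on the path.
Let $T_{a,b}(i)$ be its value when $x_a = i$ and all other inputs are $\ast$.
Put
\[
\theta(a,b) \coloneqq T_{a,b}(0) \cdots T_{a,b}(m).
\]
Write $\mathsf B(a)$ for the ball of radius $r$ around $a$, and call two vertices \emph{far} if their distance is at least $2r+2$.

\emph{Step 1: $\theta(a,\cdot)$ is constant along paths that avoid $\mathsf B(a)$.}
If $b \notin \mathsf B(a)$, then the transitions reported by $b$ do not depend on $x_a$.
So \eqref{eq:telescope} gives $\theta(a,b) = \theta(a,b')$ for each neighbour $b'$ of $b$.

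\emph{Step 2: if $a$ and $a'$ are far, then $\theta(a,a') = \theta(a',a)$, and this value is determined by the outputs in $\mathsf B(a)$.}
Let $b$ be the vertex at distance $r+1$ from $a$ on a geodesic to $a'$.
The segment from $a$ to $b$ avoids $\mathsf B(a')$, and the segment from $b$ to $a'$ avoids $\mathsf B(a)$.
Take the input with $x_a = x_{a'} = i$ and $\ast$ elsewhere.
Computing the share of $b$ along each segment gives $T_{a,b}(i) = T_{a',b}(i)$.
By Step 1,
\[
\theta(a,a') = \theta(a,b) = \theta(a',b) = \theta(a',a),
\]
and $\theta(a,b)$ uses only outputs in $\mathsf B(a)$.

\emph{Step 3: if $a'$ and $a''$ are both far from $a$, then $\theta(a,a') = \theta(a,a'')$.}
By Step 1, we may assume that every path from $a'$ to $a''$ meets $\mathsf B(a)$.
Then $a'$ and $a''$ are far.
Suppose a geodesic from $a$ to $a''$ contained a vertex $b \in \mathsf B(a')$.
Then $\dist(a,b) > r$, so the rest of this geodesic would avoid $\mathsf B(a)$.
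Joining $a'$ to $b$ inside $\mathsf B(a')$ would give a path from $a'$ to $a''$ that avoids $\mathsf B(a)$, a contradiction.
Step 1 therefore gives $\theta(a',a) = \theta(a',a'')$, and likewise $\theta(a'',a) = \theta(a'',a')$.
The claim now follows from Step 2.

\emph{Step 4: conclusion.}
Choose $a_0$ and $a_1$ at distance $D \geq 4r+3$.
Every vertex is far from one of them.
By Steps 2 and 3, $\theta$ takes the same value on all far pairs.
Call this value $\theta(\sigma)$.
As in Lemma \ref{lem:extraction}, we have $\theta(g \cdot \sigma) = g \cdot \theta(\sigma)$.

Now take the $G$-intrinsic network in the statement, and apply Lemma \ref{lem:presentations}(i) with the shared noise $\zeta \in W$ regarded as an input.
Fixing $\zeta$ and the remaining noise $u$ gives a map $\sigma(\zeta,u)$ of the kind just considered, which depends equivariantly on $(\zeta,u)$.
Let $W_0$ be the set of $\zeta$ for which $\sigma(\zeta,\bm u)$ is almost surely perfect.
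This set is Borel and invariant.
It has full measure, because $X$ is finite and the network computes our kernel.

For $\zeta \in W_0$, Step 2 shows that $\theta(\sigma(\zeta,\bm u))$ is almost surely a function of the noise within distance $2r$ of $a_0$, and also of the noise within distance $2r$ of $a_1$.
These are independent, so it is almost surely equal to a constant $\gamma(\zeta)$.
The map $\gamma$ is Borel, since the distribution of $\theta(\sigma(\zeta,\bm u))$ depends measurably on $\zeta$.
It is equivariant, since the distribution of $\bm u$ is invariant.
\end{proof}

\end{document}
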